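# Exact distributed resource allocation with nested bounds and piecewise quadratic costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Obando, Quijano and Rakoto-Ravalontsalama allocate a resource among $n$ agents with lower bounds by running a continuous-time protocol up to $n$ times, for durations that depend on unknown steady states. We replace these iterations by a finite exchange of messages. We also allow lower and upper bounds on every agent and on every branch of a spanning tree of height $h$. The agents are labelled and synchronised, compute exactly, and broadcast $B$ real numbers per round. Costs are differentiable and strictly convex.

If each cost is piecewise quadratic with at most $n$ pieces, our randomised algorithm returns the exact optimum. With probability at least $1-1/n$, it takes $O(h\lceil \log n/\log(Bh+1)\rceil)$ rounds, whatever the data. For other costs whose derivatives the agents can invert, it finds in the same time which individual bounds are attained. Without branch bounds, one run of the protocol then converges to the optimum.

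On every connected graph with $n\ge3$ and diameter $D$, every algorithm with semialgebraic messages and outputs needs $\Omega(D\lceil \log n/\log(BD+1)\rceil)$ rounds on some piecewise quadratic instance with lower bounds only. Within this class, the method is optimal up to a constant factor whenever $h\le D$.

## 1. Introduction

Networked systems often have to share a fixed amount of a resource at minimum cost. Each unit has its own operating limits. When the resource travels through a radial infrastructure, each line also limits the total supplied to the units behind it. The combinatorial part of the task is to find out which of these limits are attained at the optimum.

Obando, Quijano, and Rakoto-Ravalontsalama (2017) extend the centre-free method of Xiao and Boyd (2006) to individual lower bounds. Their Theorem 4.1 guarantees optimality after $n$ runs of a consensus protocol. It assumes that each of the first $n-1$ runs stops at a time when the violated bounds are exactly those violated in steady state. They leave upper bounds and the removal of the iterations as future work.

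Other distributed methods handle local constraints in a single loop (Cherukuri & Cortés, 2015; Yi, Hong, & Liu, 2016), provide convergence rates (Kim & Ahn, 2026; Nedić, Olshevsky, & Shi, 2018), or keep all iterates feasible (Wu, Magnússon, & Johansson, 2023). Their guarantees are asymptotic or approximate. Fast exact algorithms are known in the centralised setting, both for individual bounds (Brucker, 1984) and for nested ones (Hochbaum & Hong, 1995; Vidal, Gribel, & Jaillet, 2019).

This paper studies how many communication rounds an exact answer takes. Theorem 4.1 removes the timing assumption and the repeated runs, and adds upper bounds. For piecewise quadratic costs, it gives the exact optimum under up to $n-1$ further two-sided coupling constraints, one for each branch of a spanning tree. Theorem 5.1 shows that, for a breadth-first tree, the number of rounds is optimal on every connected graph among semialgebraic algorithms. Its hard instances have no branch constraints, so these constraints add at most a constant factor to the worst-case number of rounds.

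The closest result on rounds is that of Kuhn, Locher, and Wattenhofer (2007). They select an element of given rank in $O(D\log n/\log D)$ rounds by testing many random pivots at once. They also prove a matching lower bound for comparison-based algorithms on a particular family of graphs. We use their sampling idea and a recursive input distribution in the spirit of theirs. Without branch bounds, our algorithm is an adaptation of their search.

Branch bounds create a different difficulty. There can be many optimal prices, and the price at which a branch saturates is known to no agent, since it depends on all the bounds below. Our solution combines four known tools:

- the clipping recursion for convex problems on trees (see Kolmogorov, Pock, & Rolínek, 2016);
- decomposition by thresholds (Hochbaum, 2001);
- tree contraction (Miller & Reif, 1985);
- pairwise elimination of constraints (Megiddo, 1983).

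Our lower bound has to cover messages that mix the data arithmetically, as consensus methods do. Real-valued communication is studied by Abelson (1980), Grigoriev (2007), and Blanc, Dwivedi, Hansen, Limaye, and Mahajan (2026). Reducing general algorithms to comparisons on well-chosen inputs is also a known idea (Moran, Snir, & Manber, 1985). We give a reduction that preserves the number of turns and charges at most one rank query per real message.

Section 2 describes the communication model, and Section 3 states the problem. Section 4 contains the algorithm and its analysis. Section 5 proves the lower bound and compares the method with earlier ones. Sections 6–8 give applications, limitations and conclusions.

## 2. Preliminaries

Let $\mathcal G$ be a connected undirected graph with nodes $1,\dots,n$, where $n\ge2$, and diameter $D$. In each synchronous round, every agent broadcasts at most $B\ge1$ real numbers to its neighbours, who can identify the sender. Local computation is exact and is not counted. Agents may draw random numbers.

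Let $\mathcal T$ be a spanning tree of height $h$, rooted at node 1. The parent of $i$ is $i^+$. The *branch* $\mathcal T_i$ consists of $i$ and its descendants. Each agent knows its parent, its children, its depth and $h$. A breadth-first tree has $h\le D$ and can be built by flooding in $O(D)$ rounds. We write
$$
\tau(d)=d\left\lceil \frac{\log n}{\log(Bd+1)}\right\rceil .
$$
Since $d/\log(Bd+1)$ increases with $d$, the inequality $h\le D$ implies $\tau(h)\le2\tau(D)$.

The next two lemmas are standard (see Kuhn et al., 2007; Peleg, 2000).

**Lemma 2.1:** *Each of the following tasks can be performed in $O(h+K/B)$ rounds, simultaneously in any family of node-disjoint subtrees of $\mathcal T$.*

*(a) Each node computes $K$ numbers, the $j$th of which depends on its own data and on the $j$th numbers of its children.*

*(b) The top node sends $K$ numbers to all nodes, or each node computes $O(1)$ numbers from its own data and the numbers of its parent.*

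*(c) The top node collects all the labelled records in the subtree, if there are at most $K$ and each has $O(1)$ entries.*

*(d) The top node obtains $K$ independent uniform samples from a nonempty finite multiset stored in the subtree.*

**Proof:** For (a), a node of depth $d$ sends its $j$th group of $B$ entries in round $h-d+j$, one round after its children. Reversing the direction gives (b). For (c), use the first schedule with the records sorted by label, since the first $j$ records of a node depend only on the first $j$ records of each child. For (d), first count the elements below each node. Then each node chooses its $j$th sample from its own elements or from the $j$th samples of its children, with probabilities proportional to these counts. ∎

**Lemma 2.2:** *Fix $\lambda\in\mathbb R$ and draw $K$ independent uniform samples from a multiset of $M$ numbers. Let $p$ be the largest sample below $\lambda$, and let $p'$ be the smallest sample not below $\lambda$, taking infinite values if there is none. The expected number of elements in $(p,p')$ is at most $2M/(K+1)$.*

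**Proof:** On either side of $\lambda$, the $j$th nearest element lies in $(p,p')$ only if none of the $j$ nearest is drawn. Moreover, $\sum_{j=1}^M(1-j/M)^K\le M/(K+1)$. ∎

## 3. Problem statement

Write $y_i=\sum_{j\in\mathcal T_i}x_j$. We consider
$$
\min_x\ \phi(x)=\sum_{i=1}^n\phi_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^nx_i=X, \tag{1a}
$$
$$
l_i\le x_i\le u_i\quad\text{for all } i, \tag{1b}
$$
$$
L_i\le y_i\le U_i\quad\text{for all } i\ne1. \tag{1c}
$$
Here $-\infty<l_i<u_i\le\infty$, and the *branch bounds* $L_i,U_i$ may be infinite. Agent $i$ knows its own cost and bounds, and a share $x_i^{(0)}$ of the resource, with $\sum_ix_i^{(0)}=X$. We set $L_1=U_1=X$.

An infinite $u_i$ can be replaced by $l_i+1+X-\sum_jl_j$, which no feasible allocation attains. We may therefore take every $u_i$ to be finite. The *response* of agent $i$ to a price $\lambda$ is
$$
z_i(\lambda)=\operatorname*{arg\,min}_{l_i\le s\le u_i}\ \big(\phi_i(s)-\lambda s\big).
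$$

**Assumption 3.1:** Problem (1) is feasible. Each $\phi_i:\mathbb R\to\mathbb R$ is differentiable and strictly convex, and agent $i$ can evaluate $\phi_i'$ and $z_i$.

The solution $x^*$ then exists and is unique, and each $z_i$ is continuous and nondecreasing. We call the costs *piecewise quadratic* if each consists of at most $n$ quadratic pieces, known to its agent. In $O(h)$ rounds, the agents can compute
$$
p_-=\min_i\phi_i'(l_i)-1,\qquad p_+=\max_i\phi_i'(u_i)+1 .
$$

Obando et al. (2017) treat (1) without upper bounds and without (1c). Given a set $\mathcal V_p$ of passive agents with prescribed values $c_i$, their protocol is
$$
\dot x_i=\sum_{j\in\mathcal N_i}(w_j-w_i),\qquad w_i=\phi_i'(x_i)+\xi_i,\qquad \dot\xi_i=x_i-c_i+\dot x_i\quad(i\in\mathcal V_p). \tag{2}
$$
Here $\mathcal N_i$ is the set of neighbours of $i$, and $\xi_i\equiv0$ for $i\notin\mathcal V_p$.

## 4. Exact resource allocation algorithm

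Throughout this section,
$$
k=\max\{81,\lceil(Bh+1)^{1/3}\rceil\},\qquad K=k^3 .
$$
Thus $K=O(Bh)$, and each task of Lemma 2.1 takes $O(h)$ rounds.

### 4.1 Resource allocation among the components of a tree

The algorithm repeatedly modifies the problem. The symbols $\phi_i,z_i,L_i,U_i$ refer to the current problem. In it, the interval allowed for $x_i$ may also be a single point or, if $\phi_i$ is quadratic, the whole line. We maintain the following invariant:
$$
x^*\text{ solves the current problem, and }\ z_i(p_-)\le x_i^*\le z_i(p_+)\ \text{ for all } i. \tag{3}
$$

To *pin* node $i$ means to set $L_i=U_i=y_i^*$. Initially only the root is pinned. An unpinned node is *free* if both of its branch bounds are infinite, and *open* otherwise. Removing the link above each pinned node divides $\mathcal T$ into *components*.

#### 4.1.1 Optimality

We call $\lambda\in\mathbb R^n$ a *price vector* for a feasible $x$ if $x_i=z_i(\lambda_i)$ for all $i$ and, for $i\ne1$,
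$$
\lambda_i>\lambda_{i^+}\ \Rightarrow\ y_i=L_i,\qquad \lambda_i<\lambda_{i^+}\ \Rightarrow\ y_i=U_i. \tag{4}
$$

**Lemma 4.1:** *A feasible $x$ that has a price vector $\lambda$ is the unique solution. It remains so if we simultaneously pin any nodes, delete any bounds $L_i$ with $\lambda_i\le\lambda_{i^+}$, and delete any bounds $U_i$ with $\lambda_i\ge\lambda_{i^+}$.*

**Proof:** For every feasible $x'$,
$$
\phi(x')-\phi(x)\ge\sum_i\lambda_i(x_i'-x_i)=\sum_{i\ne1}(\lambda_i-\lambda_{i^+})(y_i'-y_i)\ge0 .
$$
Strict convexity gives uniqueness. The listed operations preserve (4) and the feasibility of $x$. ∎

#### 4.1.2 Prices

Let $[s]_a^b$ denote the projection of $s$ onto $[a,b]$. Starting from the leaves, define continuous nondecreasing functions on $[p_-,p_+]$ by
$$
F_i=z_i+\sum_{j:\,j^+=i}S_j,\qquad S_i=[F_i]_{L_i}^{U_i}.
$$
Induction and (3) give $F_i(p_-)\le y_i^*\le F_i(p_+)$. Hence the thresholds
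$$
\alpha_i=\min\{p:F_i(p)\ge L_i\},\qquad \beta_i=\min\big(\{p:F_i(p)\ge U_i\}\cup\{p_+\}\big)
$$
exist in $[p_-,p_+]$, and $\alpha_i\le\beta_i$. The *prices* of the current problem are
$$
\lambda_1=\alpha_1,\qquad \lambda_i=[\lambda_{i^+}]_{\alpha_i}^{\beta_i}\quad(i\ne1).
$$
A free node has the price of its parent. A pinned node has $\alpha_i=\beta_i$, so its price does not depend on its parent.

**Proposition 4.1:** *These prices form a price vector for $x^*$, and $y_i^*=S_i(\lambda_{i^+})$ for $i\neq1$. For $p\in(p_-,p_+)$,*
$$
\lambda_i>p\iff F_i(p)<L_i\ \text{ or }\ \big(\lambda_{i^+}>p\text{ and }F_i(p)<U_i\big). \tag{5}
$$
*At a pinned node, the second alternative can be omitted.*

**Proof:** By continuity, $F_i(\alpha_i)\ge L_i$, with equality if $\alpha_i>p_-$. Since $F_i(p_-)\le U_i$, we also have $F_i(\beta_i)\le U_i$, with equality if $\beta_i<p_+$. Considering the cases $p<\alpha_i$, $\alpha_i\le p\le\beta_i$ and $p>\beta_i$, we obtain
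$$
F_i\big([p]_{\alpha_i}^{\beta_i}\big)=S_i(p).
$$
Put $x_i=z_i(\lambda_i)$. Induction from the leaves gives $y_i=F_i(\lambda_i)$. This equals $S_i(\lambda_{i^+})$ for $i\ne1$, and equals $X$ at the root. Thus $x$ is feasible.

If $\lambda_i>\lambda_{i^+}$, then $\lambda_i=\alpha_i>p_-$, so $y_i=L_i$. If $\lambda_i<\lambda_{i^+}$, then $\lambda_i=\beta_i<p_+$, so $y_i=U_i$. Lemma 4.1 now gives $x=x^*$.

Finally, $\alpha_i>p$ is equivalent to $F_i(p)<L_i$, and $\beta_i>p$ is equivalent to $F_i(p)<U_i$. This proves (5). ∎

#### 4.1.3 Price test

Suppose that the agents hold some numbers, called *candidates*. In a *price test*, each component proceeds as follows.

1. It discards the candidates outside $(p_-,p_+)$. It draws $K$ pivots from those that remain, if any, and sends them to all its nodes.
2. It computes $F_i$ at every pivot in an upward pass. Pinned children contribute constants.
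3. In a downward pass, each node uses (5) to find how many pivots lie below its price.
4. An unpinned node whose count exceeds that of its parent is pinned at $L_i$. One whose count is smaller is pinned at $U_i$.

The *cell* of node $i$ is the interval $[p,p']$, where $p$ is the largest pivot below $\lambda_i$ (or $p_-$) and $p'$ is the smallest pivot not below $\lambda_i$ (or $p_+$). Whenever we discuss a test, the prices are those from before its pinning step.

**Proposition 4.2:** *A price test takes $O(h)$ rounds and preserves (3). All nodes of a new component have the same cell $[p,p']$, with $p<p'$. Their prices lie in this cell, and exceed $p$ unless $p=p_-$. If the old component of a given node held $M$ candidates, then on average at most $2M/(K+1)$ of them lie in the interior of that node's cell.*

**Proof:** Lemma 2.1 gives the running time, and (4) justifies the pinning. A link remains inside a component only if its two ends have the same count, and hence the same cell. The prices are fixed before the pivots are drawn, so Lemma 2.2 gives the last claim. ∎

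### 4.2 Individual bounds

The *marks* of agent $i$ are $l_i$ and, for piecewise quadratic costs, the knots of $\phi_i$ in $(l_i,u_i)$. There are at most $n^2$ marks in total. For a mark $s$,
$$
x_i^*\le s\iff\lambda_i\le\phi_i'(s).
$$
A *mark step* is a price test whose candidates are the values $\phi_i'(s)$ of the marks for which this inequality is still undecided. If $\phi_i'(s)\ge p'$, the agent learns that $x_i^*\le s$. If $\phi_i'(s)\le p$, then $p>p_-$, and it learns that $x_i^*>s$. Only marks whose candidates lie in the interior of the cell remain undecided.

When all marks are decided, each agent knows whether $x_i^*=l_i$. The same procedure, applied to a copy of the problem in the variables $-x_i$, tells it whether $x_i^*=u_i$.

For piecewise quadratic costs, we then make the following *reduction*. An agent at one of its bounds restricts $x_i$ to that value. Every other agent knows a piece containing $x_i^*$. It extends the quadratic of this piece to the whole line and deletes its individual bounds.

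The gradient at $x^*$ is unchanged, and the deleted bounds are not attained, so $x^*$ remains optimal. Since $p_-<\phi_i'(x_i^*)<p_+$, the whole of (3) is preserved. Every response is now affine, and it is constant exactly when the agent's allocation is fixed.

### 4.3 Branch bounds

Assume that the reduction has been made. The open nodes form a forest $\mathcal F$, in which the parent of a node is its nearest open proper ancestor in the same component.

Let $A_i$ be the affine function that $F_i$ would be if all open nodes were free. Its two coefficients are computed in one upward pass. For an open node $i$,
$$
F_i=A_i+\sum_{j\text{ child of }i\text{ in }\mathcal F}(S_j-A_j). \tag{6}
$$
The *record* of an open node contains its label, its parent in $\mathcal F$, its branch bounds and the coefficients of $A_i$. We alternate the two steps below.

#### 4.3.1 Branch step

An open node is *small* if its subtree in $\mathcal F$ has at most $k$ nodes. Each maximal small node collects the records of its subtree. Using (6), it computes $\alpha_i$ and $\beta_i$ for all these nodes and sends them back.

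A price test is performed with these thresholds as candidates. Consider a small node that is still open and has neither threshold in the interior of its cell $[p,p']$. It is pinned at $L_i$ if $\alpha_i\ge p'$, pinned at $U_i$ if $\beta_i\le p$, and made free otherwise.

**Lemma 4.2:** *The branch step takes $O(h)$ rounds and preserves (3).*

**Proof:** Maximal small nodes are recognised in $O(1)$ passes. The parts of their components below them are disjoint, so Lemma 2.1 applies.

A node that is still open after the test has the same cell as its parent. If $\alpha_i\ge p'$, then $F_i(\alpha_i)=L_i$ and $\lambda_{i^+}\le\alpha_i$, so $y_i^*=S_i(\lambda_{i^+})=L_i$. Similarly, $\beta_i\le p$ gives $y_i^*=U_i$. In the remaining case, $\alpha_i\le p$ and $\beta_i\ge p'$, so $\lambda_i=\lambda_{i^+}$. Lemma 4.1 justifies all three actions. ∎

#### 4.3.2 Chain step

Recompute $\mathcal F$ and the functions $A_i$. Cut the links of $\mathcal F$ below every node with two or more children. This leaves vertical chains. Divide each chain, from the top, into *segments* of $k$ nodes, the last of which may be shorter. The top node of each segment collects its records.

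Suppose that $j$ follows $i$ in a segment and that $A_i-A_j$ is constant. Then the fixed allocations and the pinned totals force $y_i-y_j$ to equal this constant. We shift the bounds of $j$ by the constant, intersect them with those of $i$, and make $j$ free. This does not change the feasible set. After all such mergers, $A_i-A_j$ is strictly increasing whenever $i$ is above $j$ in one segment.

For each such pair, define $\theta^L_{ij}$ and $\theta^U_{ij}$ by
$$
(A_i-A_j)(\theta^L_{ij})=L_i-L_j,\qquad (A_i-A_j)(\theta^U_{ij})=U_i-U_j,
$$
whenever the two bounds involved are finite. Perform a price test with these numbers as candidates.

Then consider all pairs whose two nodes are still open and lie in one component, with cell $[p,p']$. Apply the following deletions simultaneously.

| Candidate | If it is at most $p$ | If it is at least $p'$ |
|---|---|---|
| $\theta^L_{ij}$ | delete $L_i$ | delete $L_j$ |
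| $\theta^U_{ij}$ | delete $U_j$ | delete $U_i$ |

**Lemma 4.3:** *The chain step takes $O(h)$ rounds and preserves (3).*

**Proof:** Segments are recognised in $O(1)$ passes. The paths of $\mathcal T$ that they span are node-disjoint, because every free node on such a path has its nearest open ancestor in that segment. By Lemma 2.1, the top nodes can collect the records and the test outcomes, and return their decisions, in $O(h)$ rounds.

Fix a pair to which the table applies. Let $i=i_0,i_1,\dots,i_r=j$ be the nodes of the segment from $i$ to $j$ after the mergers, and put $g_s=A_{i_s}-A_{i_{s+1}}$. No other open node hangs from the path above $j$ between these nodes. Since free nodes inherit the prices of their parents,
$$
y_i^*-y_j^*=\sum_{s<r}g_s(\lambda_{i_s}),\qquad \lambda_{j^+}=\lambda_{i_{r-1}} .
$$
Each $g_s$ is strictly increasing. All the $\lambda_{i_s}$, as well as $\lambda_{i^+}$, lie in $[p,p']$. For $\theta=\theta^L_{ij}$, we get
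$$
(y_i^*-L_i)-(y_j^*-L_j)=\sum_{s<r}\big(g_s(\lambda_{i_s})-g_s(\theta)\big). \tag{7}
$$

Let $\theta\le p$, so that every term on the right is nonnegative. If $\lambda_i>\lambda_{i^+}$, then $y_i^*=L_i$ by (4), and every term must vanish. This gives $\lambda_i=\theta\le\lambda_{i^+}$, a contradiction. Hence $\lambda_i\le\lambda_{i^+}$.

Let $\theta\ge p'$, so that every term is nonpositive. If $\lambda_j>\lambda_{j^+}$, then $y_j^*=L_j$, and again every term vanishes. This gives $\lambda_{j^+}=\theta\ge\lambda_j$, a contradiction. Hence $\lambda_j\le\lambda_{j^+}$.

For $\theta=\theta^U_{ij}$, the left side of (7) becomes $(U_j-y_j^*)-(U_i-y_i^*)$. If $\theta\le p$, then $\lambda_j<\lambda_{j^+}$ would force $\lambda_{j^+}=\theta\le\lambda_j$. If $\theta\ge p'$, then $\lambda_i<\lambda_{i^+}$ would force $\lambda_i=\theta\ge\lambda_{i^+}$. Both are impossible.

Thus Lemma 4.1 permits all the deletions, with one and the same price vector. ∎

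#### 4.3.3 Convergence

**Proposition 4.3:** *Suppose that the component of a given node $v$ has $m$ open nodes. After a branch step and a chain step, the expected number of open nodes in the component of $v$ is at most $9m/k$.*

**Proof:** Let $C'$ and $C''$ be the components of $v$ after the first and the second step. Let $Y_1$ count the nodes that were small and are still open in $C'$ after the branch step. Each of them has a threshold in the interior of the cell of $v$. There were at most $2m$ candidates, so $\mathbb E Y_1\le4m/(K+1)$.

Consider the leaves of the recomputed forest in $C'$. Those that were not small had pairwise disjoint subtrees in the old forest, each with more than $k$ nodes. Hence there are at most $m/k+Y_1$ leaves. Every chain ends at a leaf or at a branching node, so there are at most $2(m/k+Y_1)$ chains. It follows that there are at most $3m/k+2Y_1$ segments.

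The chain step uses at most $km$ candidates in $C'$. Let $Y_2$ count those in the interior of the new cell of $v$. Then $\mathbb E Y_2\le2km/(K+1)$.

Take a segment with no such candidate, and consider its nodes that are open in $C''$. Of any two finite lower bounds, the table has deleted at least one, and the same holds for upper bounds. This segment therefore leaves at most two open nodes in $C''$. Every other segment leaves at most $k$. The expected total is at most
$$
\frac{6m}{k}+4\,\mathbb E Y_1+k\,\mathbb E Y_2\le\frac{6m}{k}+\frac{(16+2k^2)m}{k^3}\le\frac{9m}{k}. \qquad ∎
$$

### 4.4 Optimal resource allocation with nested bounds

> **Algorithm 1:** Resource allocation with nested bounds
>
> **Input:** the local data of (1) and the tree $\mathcal T$.
>
> **Output:** the attained individual bounds and, for piecewise quadratic costs, $x^*$.
>
> 1. Repeat the mark step until all marks are decided.
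> 2. Do the same on a copy of the problem in the variables $-x_i$.
> 3. If the costs are not piecewise quadratic, stop. Otherwise make the reduction of Section 4.2.
> 4. While some node is open, perform a branch step and a chain step.
> 5. In each component, the top node $r$ solves $A_r(\lambda)=L_r$ and sends $\lambda$ down. Agent $i$ returns $z_i(\lambda)$.

Each iteration is given a fixed number of rounds. After it, one pass up and down $\mathcal T$ tells all agents whether the loop has finished.

**Theorem 4.1:** *Under Assumption 3.1, Algorithm 1 stops almost surely. With probability at least $1-1/n$, it stops within $C\tau(h)$ rounds, where $C$ is an absolute constant. Whenever it stops, the following statements hold.*

*(i) Each agent knows whether $x_i^*=l_i$ and whether $x_i^*=u_i$.*

*(ii) If the costs are piecewise quadratic with at most $n$ pieces each, every agent knows $x_i^*$ exactly.*

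*(iii) Suppose that there are no branch bounds. Let $\mathcal V_p$ consist of the agents found to be at a bound, and let $c_i$ be that bound. Then every solution of (2) with $\sum_ix_i(0)=X$ satisfies $x(t)\to x^*$.*

**Proof:** Fix a node $v$. In Steps 1 and 2, count the undecided marks in its component. In Step 4, count the open nodes in its component. The count starts at no more than $n^2$. Conditionally on the past, each iteration multiplies its expectation by at most
$$
\max\{2/(K+1),\,9/k\}\le k^{-1/2},
$$
by Propositions 4.2 and 4.3.

Summing over $v$, a loop is unfinished after $r$ iterations with probability at most $n^3k^{-r/2}$. This proves almost sure termination. For $r=\lceil12\log n/\log k\rceil$, the probability that one of the three loops needs more than $r$ iterations is at most $3n^{-3}\le1/n$. Each iteration takes $O(h)$ rounds, and $3\log k\ge\log(Bh+1)$. The time bound follows.

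Statement (i) was established in Section 4.2.

For (ii), Lemmas 4.2 and 4.3 show that (3) holds at Step 5. Each component then has a single price, and this price solves $A_r(\lambda)=L_r$. Either this equation has a unique solution, or all responses in the component are constant. In both cases agent $i$ returns $x_i^*$.

For (iii), we use the Lyapunov argument of Obando et al. (2017, Proposition 4.2). Without branch bounds, all prices equal some $\lambda$, and $\phi_i'(x_i^*)=\lambda$ for $i\notin\mathcal V_p$. Put $e=x-x^*$ and $\xi_i^*=\lambda-\phi_i'(x_i^*)$. Let $\mathcal L^\dagger$ be the pseudoinverse of the Laplacian of $\mathcal G$. The protocol preserves $\sum_ie_i=0$. Hence
$$
V=\tfrac12e^\top\mathcal L^\dagger e+\tfrac12\sum_{i\in\mathcal V_p}(\xi_i-\xi_i^*-e_i)^2
$$
satisfies
$$
\dot V=-\sum_ie_i\big(\phi_i'(x_i)-\phi_i'(x_i^*)\big)-\sum_{i\in\mathcal V_p}e_i^2\le0 .
$$
Solutions are therefore bounded and exist for all time, and $\dot V$ is uniformly continuous. Barbalat's lemma gives $\dot V\to0$. Since each $\phi_i'$ is strictly increasing, $e\to0$. ∎

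**Remark 4.1:** For general costs with branch bounds, price tests still give converging enclosures of $x^*$. Proposition 4.1 applies to each component separately, with its last cell in place of $[p_-,p_+]$. After $r$ tests with $K$ equally spaced pivots, agent $i$ has $z_i(p)\le x_i^*\le z_i(p')$, where $p'-p=(p_+-p_-)(K+1)^{-r}$.

## 5. Lower bound and comparison

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use two standard facts (Bochnak, Coste, & Roy, 1998). First, sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Second, every semialgebraic function $f$ satisfies $P(w,f(w))=0$ for some nonzero polynomial $P$.

A deterministic algorithm is called semialgebraic if each message and output of an agent is a semialgebraic function of its local parameters and of the numbers it has received. These functions may be discontinuous, may have any degree, and may depend on the graph. A randomised semialgebraic algorithm is a random choice among such algorithms. On piecewise quadratic instances, Algorithm 1 cut off after $C\tau(h)$ rounds is an example.

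**Theorem 5.1:** *Consider a randomised semialgebraic algorithm that runs for $T$ rounds. Suppose that, on each feasible instance with individual lower bounds only, it tells all agents correctly whether $x_i^*=l_i$ with probability at least $2/3$.*

*(a) If it does so for all piecewise quadratic costs satisfying Assumption 3.1, then $T\ge\tau(D)/48$. This holds on every connected graph with $n\ge3$.*

*(b) For all $n>D\ge3$, there is a tree with $n$ nodes and diameter $D$ on which $T\ge\tau(D)/144$, even if only quadratic costs are allowed.*

### 5.1 Rapidly growing data

Alice holds *keys* $a_1<\dots<a_N$, and Bob holds keys $b_1<\dots<b_N$. An *interleaving* is a total order of the $2N$ keys that extends these two orders. Given an interleaving, assign the value $\exp(t^j)$ to the key of rank $j$, and let $t\to\infty$. We identify functions of $t$ that agree for all large $t$.

For a nonzero $\gamma\in\mathbb Q^{2N}$, the monomial $(a,b)^\gamma$ tends to $\infty$ or to $0$, according to the sign of the exponent of its highest-ranked key. We say that $y$ has *order* $\gamma$ if $y/(a,b)^\gamma$ has a finite nonzero limit. A nonempty finite sum of terms with distinct orders is asymptotic to one of its terms, and so is nonzero.

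It follows that every polynomial in the keys has an eventually constant sign. Thus every semialgebraic statement about them is eventually true or eventually false. The semialgebraic functions of the keys therefore form an ordered field $\mathbb F\supset\mathbb R$. Each element of $\mathbb F$ is comparable with all real constants, and so has a limit in $[-\infty,\infty]$.

The next lemma collects classical facts from valuation theory. Part (c) is a form of the inequality of Abhyankar (1956).

**Lemma 5.1:** *Let $w_1,\dots,w_d\in\mathbb F$ have linearly independent orders with rational span $W$, and let $y\in\mathbb F$.*

*(a) The $w_j$ are algebraically independent over $\mathbb R$. If $y\ne0$ is algebraic over $\mathbb R(w)$, then it has an order, which lies in $W$.*

*(b) The element $y$ is algebraic over $\mathbb R(w)$ if and only if it is a semialgebraic function of $w$.*

*(c) If $y$ is not algebraic over $\mathbb R(w)$, then some element of $\mathbb R(w,y)$ has an order outside $W$.*

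**Proof:** (a) Distinct monomials in $w$ have distinct orders. Hence every nonzero polynomial in $w$ has an order in $W$. In a nontrivial relation $\sum_jP_j(w)y^j=0$, the ratio of some other term to a term of largest absolute value must have a finite nonzero limit. So a nonzero integer power of $y$ has an order in $W$, and therefore $y$ has one too.

(b) A semialgebraic function of $w$ satisfies a polynomial relation, which is nontrivial over $\mathbb R(w)$ by (a). Conversely, let $P(w,y)=0$ be a nontrivial relation. Being the $j$th real root of $P(w,\cdot)$ is a semialgebraic condition. One value of $j$ therefore works for all large $t$, and this root is a semialgebraic function of $w$.

(c) Applying (a) and (b) to the keys shows that every nonzero element of $\mathbb F$ has an order, and that $\mathbb F$ has transcendence degree $2N$ over $\mathbb R$. Suppose that all orders in $\mathbb R(w,y)$ lie in $W$. Choose $2N-d$ keys whose orders are independent modulo $W$. A nonzero polynomial in these keys, with coefficients in $\mathbb R(w,y)$, is a sum of terms with distinct orders, so it does not vanish. The transcendence degree of $\mathbb F$ is then at least $(d+1)+(2N-d)$, a contradiction. ∎

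### 5.2 From messages to rank queries

A *rank query* names a key and returns its rank in the interleaving.

**Lemma 5.2:** *Suppose that Alice and Bob speak in $r$ turns and send at most $M$ numbers per turn. Each number is a semialgebraic function of the speaker's keys and of the earlier transcript. Then there is a strategy of $r$ successive batches of at most $M$ rank queries whose answers determine the eventual truth value of every semialgebraic statement about $a$ and the transcript.*

**Proof:** Call $i$ a *leading index* of a subspace of $\mathbb Q^N$ if it is the last nonzero position of some vector in the subspace. The number of leading indices equals the dimension, and enlarging the subspace keeps the old ones.

Let $\Pi$ be the set of interleavings consistent with the answers so far. Between turns, we maintain two lists $f$ and $g$ of semialgebraic functions of the keys, initially empty. They have the following properties for every interleaving in $\Pi$, with maps and exponents that do not depend on the interleaving.

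**P1:** The list $f$ is a semialgebraic function of $(a,g)$, the list $g$ is one of $(b,f)$, and the transcript is one of $(f,g)$.

**P2:** We have $f_j/a^{\gamma_j}\to1$ and $g_j/b^{\delta_j}\to1$. The $\gamma_j$ form a basis of a subspace $\Gamma\subseteq\mathbb Q^N$, and the $\delta_j$ form a basis of a subspace $\Delta\subseteq\mathbb Q^N$.

**P3:** The ranks of Alice's keys at the leading indices of $\Gamma$, and of Bob's keys at the leading indices of $\Delta$, have been queried.

By P2, distinct monomials in $(a,g)$ have distinct orders in $\mathbb Q^N\times\Delta$. To decide which of two such monomials dominates, we need at most to compare a key of Alice with a key of Bob at a leading index of $\Delta$. By P3, this comparison is known. Consequently,

$$
\text{every semialgebraic statement about }(a,g)\text{ has the same eventual truth value throughout }\Pi. \tag{8}
$$

Consider a turn of Alice; a turn of Bob is symmetric. During her turn, $g$ and $\Pi$ do not change, so (8) remains valid. Fix one interleaving in $\Pi$ and process her numbers in order. By P1, each number $y$ is a semialgebraic function of $(a,g)$.

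If $y$ is algebraic over $\mathbb R(f,g)$, Lemma 5.1(b) expresses it as a semialgebraic function of $(f,g)$.

Otherwise, Lemma 5.1(c) gives $z\in\mathbb R(f,g,y)$ with an order $(\gamma,\delta)\notin\Gamma\times\Delta$. Since $z$ is a semialgebraic function of $(a,g)$, parts (a) and (b) give $\delta\in\Delta$. Hence $\gamma\notin\Gamma$. Multiplying $z$ by a constant and by rational powers of the $g_j$ produces an element $f_*$ with $f_*/a^\gamma\to1$.

This element is algebraic over $\mathbb R(f,g,y)$. By part (a), it is not algebraic over $\mathbb R(f,g)$. The exchange property of algebraic dependence shows that $y$ is algebraic over $\mathbb R(f,f_*,g)$. So $y$ is a semialgebraic function of $(f,f_*,g)$, and we append $f_*$ to $f$.

Each identity just obtained is a semialgebraic statement about $(a,g)$. So is $|f_*/a^\gamma-1|<\varepsilon$, for each $\varepsilon>0$. By (8), they hold throughout $\Pi$. Thus P1 and P2 are preserved.

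During the turn, $\Gamma$ gains at most $M$ leading indices, and they were found without any new query. One batch of queries restores P3. After the last turn, the claim follows from P1 and (8). ∎

### 5.3 Proof of Theorem 5.1

Put $\kappa=BD+1$ and $N=\kappa^R$, where the integer $R\ge0$ is specified below.

**A random interleaving.** Let $C_0$ be the set of all keys. For $j=1,\dots,R$, divide each party's keys in $C_{j-1}$ into $\kappa$ equal consecutive blocks. Draw $d_j$ independently and uniformly from $\{1,\dots,\kappa\}$. Let $C_j$ consist of Alice's block $d_j$ and Bob's block $\kappa+1-d_j$.

Order $C_{j-1}$ as follows: Alice's earlier blocks, Bob's earlier blocks, $C_j$, Alice's later blocks, Bob's later blocks. Then $C_R=\{a_i,b_{N+1-i}\}$ for some $i$, and these two keys have ranks $N$ and $N+1$. A fair bit $d_{R+1}$ orders them. Put $C_j=\emptyset$ for $j>R$. The rank of any key outside $C_j$ is determined by $d_1,\dots,d_j$.

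Consider a strategy with batches of at most $\kappa-1$ queries. Let $J_s$ be the least $j$ such that no key queried in the first $s$ batches belongs to $C_j$. By induction, $J_s$ is a stopping time for $d_1,d_2,\dots$, and the digits up to $J_s$ determine all answers so far. They therefore determine the next batch.

Given these digits, any particular key belongs to $C_{J_s+j}$ with probability at most $\kappa^{-j}$. Hence
$$
\mathbb E(J_{s+1}-J_s)\le1+(\kappa-1)\sum_{j\ge1}\kappa^{-j}=2 .
$$
Thus $\Pr(J_r=R+1)\le2r/(R+1)$. The complementary event, and the answers on that event, depend only on $d_1,\dots,d_R$. So any guess of $d_{R+1}$ based on the answers and on $i$ is wrong with probability at least
$$
\frac12\left(1-\frac{2r}{R+1}\right). \tag{9}
$$

**The instance for (a).** Choose agents $u,v$ at distance $\rho=D$, and take $R$ maximal with $N\le n-2$. Let $\phi_u'$ and $\phi_v'$ interpolate linearly the values
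$$
\phi_u'(a_j)=j,\qquad \phi_v'(-b_{N+1-j})=j\qquad(1\le j\le N),
$$
with slope 1 outside the knots. Their lower bounds are $0$ and $-b_N$, respectively. Number the other agents $j=1,\dots,n-2$, and give them costs $x^2/2+jx$ and lower bounds $0$. Let all initial shares be zero, so that $X=0$. The instance is feasible.

The total response at a price $j\in\{1,\dots,N\}$ is $a_j-b_{N+1-j}+j(j-1)/2$. For large $t$, it is positive if $a_j>b_{N+1-j}$ and negative otherwise. Agent $j$ is at its bound in exactly the first case. A correct output of agent $i$ therefore reveals $d_{R+1}$.

**The instance for (b).** Join $u$ and $v$ by a path of length $\rho=D-2$, and take $R$ maximal with $2N\le n-D+1$. Attach $N$ leaves carrying Alice's keys to $u$, and $N$ leaves carrying Bob's keys to $v$. Attach any remaining nodes to $u$.

Each agent has cost $c(x-1)^2/2$ and lower bound $0$, where $c$ is its key, or $c=1$ if it has none. Let $X=N-\frac12$, shared equally at the start.

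The response at price $-\eta$ is $\max\{0,1-\eta/c\}$. When $\eta$ is the $N$th largest key, the total response is at most $N-1$. When $\eta$ is the next key, the total tends to $N$. So, for large $t$, exactly the agents with the $N$ largest keys receive positive amounts. A correct output of the leaf carrying $a_i$ reveals $d_{R+1}$.

**Counting rounds.** Fix the random choices of the algorithm. In both instances, Bob's keys affect the network beyond $v$ and its key-carrying leaves only through the broadcasts of $v$. The same holds for Alice and $u$. The broadcast of $u$ in round $s$ is therefore a semialgebraic function of $a$ and of the broadcasts of $v$ up to round $s-\rho$, and symmetrically for $v$.

Alice and Bob can thus produce all broadcasts of $u$ and $v$ in $r=2\lceil T/\rho\rceil$ turns, with at most $B\rho\le\kappa-1$ numbers per turn. The relevant outputs are semialgebraic functions of $a$ and of this transcript. By Lemma 5.2, their limiting probability of error over the random interleaving is at least (9).

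We now average over the algorithm's random choices and use dominated convergence as $t\to\infty$. This shows that (9) is at most $1/3$, so $r\ge(R+1)/6$.

Moreover, $T\ge\rho/2$. Otherwise each output depends on the keys of at most one party. It is then eventually the same for all interleavings, and the error probability tends to at least $1/2$. Hence $r\le4T/\rho$, and
$$
T\ge\rho(R+1)/24 .
$$

In both cases the maximality of $R$ gives $n\le\kappa^{R+2}$. Therefore $\lceil\log n/\log\kappa\rceil\le2(R+1)$. Since $\rho=D$ in (a) and $\rho\ge D/3$ in (b), the theorem follows. ∎

### 5.4 Comparison

The $n$ runs in Obando et al. (2017) can all be needed. Take $\phi_i(x)=(2n)^i(x-1)^2/2$, $l_i=0$ and $X=1/2$. If the active agents are $j,\dots,n$ with $j<n$, their steady state is $x_i=1-\eta(2n)^{-i}$, where
$$
\eta=\frac{n-j+1/2}{\sum_{i=j}^n(2n)^{-i}}\in\big((2n)^j,(2n)^{j+1}\big).
$$
Only agent $j$ becomes passive in that run.

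An exact alternative is to pass each entire function $S_i$ up the tree, but this can place order $n$ numbers on one link. Algorithm 1, with a breadth-first tree and one scalar per round, takes $O(\log^2n/\log\log n)$ rounds on networks of logarithmic diameter. It takes $O(D)$ rounds when $D\ge n^\delta$ for a fixed $\delta>0$. These bounds hold with probability at least $1-1/n$, and involve no curvature ratio, accuracy parameter or nondegeneracy condition.

## 6. Applications

### 6.1 Dispatch on a radial feeder

Let bus $i$ of a lossless radial network have demand $q_i$ and generation $x_i\in[l_i,u_i]$, with a strictly convex quadratic cost. The flow on the line above $i$ is $y_i-\sum_{j\in\mathcal T_i}q_j$, so line limits have the form (1c). Suppose that the problem is feasible and that the buses communicate along the lines. Then $h\le D$, and Theorem 4.1 gives the exact dispatch in $O(\tau(D))$ rounds with probability at least $1-1/n$, however many lines are congested.

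### 6.2 Distributed Euclidean projection

With $\phi_i(x)=(x-\hat x_i)^2$, Algorithm 1 computes the exact projection of $\hat x$ onto the feasible set of (1). Obando et al. (2017) project a nonnegative vector onto $\{x\ge0:\sum_ix_i\le X\}$. One summation decides whether that vector is already feasible. If it is not, the budget is attained and Theorem 4.1(ii) applies.

## 7. Discussion

The method asks more of the agents than protocol (2) does. It uses labels, random numbers, exact arithmetic and exact responses. It also uses a rooted spanning tree. The root does not gather the full problem, but a failure of a tree node or link would require a new tree. The algorithm produces no feasible allocations while it runs.

The constants have not been optimised, and we make no claim about running times on small networks.

Optimality is proved only among semialgebraic algorithms. That class excludes, for example, interleaving the infinite digit expansions of several real numbers. If the branch bounds prescribe a tree much deeper than $D$, the bounds of Theorems 4.1 and 5.1 need not match. For general convex costs with branch bounds, we identify the attained individual bounds, but obtain the allocation only in the limit (Remark 4.1).

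## 8. Conclusions

For differentiable strictly convex costs with computable responses, a finite randomised exchange replaces the repeated runs and the timing assumption of Obando et al. (2017), and also handles upper bounds. For piecewise quadratic costs with at most $n$ pieces each, it gives the exact optimum with bounds on all branches of a spanning tree. When $h\le D$ and $n\ge3$, this takes $\Theta(\tau(D))$ rounds on every connected graph, within the class of randomised semialgebraic algorithms. Capacity limits on networks with cycles remain outside the present analysis.
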